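# ERROR MAGNIFICATION IN THE ESTIMATION OF STARSHAPED SEQUENCES OF NORMAL AND POISSON MEANS

Claude

*Autonomous unpublished manuscript*

Call a vector of $n$ real means starshaped if its weighted running averages are nondecreasing. Shaked's least squares estimator of such a vector never has a larger squared error than the data. Among all starshaped estimators with this property, it is shown to minimize, in every norm, the worst-case factor by which the error is magnified. For equal weights and $1<p<\infty$, the $L^p$ factor tends, as $n\to\infty$, to Choi's constant for martingale transforms. If the weights are equal and the squared error may grow by a factor $1+\varepsilon\le 2$, the smallest factor in the maximum norm is $\frac12\log\min(n,1/\varepsilon)+O(1)$, and one estimator attains the optimal order in all $L^p$ norms at once. With one Poisson count per population, the largest ratio of the squared error risk of the starshaped maximum likelihood estimator to that of the counts is of exact order $n$.

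*Key words and phrases.* Starshaped restriction, isotonic regression, error reduction, martingale transforms, lower bounds.

**1. Introduction.** Let $w_1,\dots,w_n$, $n\ge2$, be positive weights with sum 1. For $g\in\mathbb R^n$ denote $W_m=\sum_{i\le m}w_i$ and $\bar g_m=W_m^{-1}\sum_{i\le m}w_ig_i$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_p$ are those of $L^p(w)$. Write $p'=p/(p-1)$ and $p^*=\max(p,p')$. A vector is *starshaped* if it belongs to
$$\mathcal C=\{\mu:\bar\mu_1\le\bar\mu_2\le\dots\le\bar\mu_n\}.$$
Shaked (1979) requires also $\mu_1\ge0$; that condition is discussed in Section 5.

An *estimator* is any map $T:\mathbb R^n\to\mathcal C$. Its *magnification* $K(T)$ in a norm $\|\cdot\|$ is the smallest $K\le\infty$ such that
$$\|Tg-\mu\|\le K\|g-\mu\|\qquad\text{for all }g\in\mathbb R^n,\ \mu\in\mathcal C.\tag{1.1}$$
For the $L^p$ norm we write $K_p(T)$. If $K(T)$ is finite then $T$ fixes every point of $\mathcal C$, so always $K(T)\ge1$.

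Shaked found the least squares estimator $S$ explicitly, together with its Poisson counterpart, and compared the latter numerically with the raw data under squared error. Since $S$ is a projection on a convex set, $K_2(S)=1$. Isotonic regression has the much stronger property of never increasing the error in any $L^p$ norm (see Robertson, Wright and Dykstra (1988), and Yang and Barber (2019), who characterize the norms in which it is a contraction). Chen et al. (2021) construct distance-reducing operators for several other shape restrictions. We ask how much of this property can be had under the starshaped restriction, by $S$ or by any competitor of $S$.

In Section 2 it is shown that $K_2(T)=1$ implies $K(T)\ge K(S)$, for all weights and all norms. For equal weights and $1<p<\infty$, this lower bound tends to
$$c_p=\sup_{0<q<1}\ \frac1q\,\bigl(E|I-pq|^p\bigr)^{1/p}\bigl(E|I-p'q|^{p'}\bigr)^{1/p'},\tag{1.2}$$
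where $P(I=1)=1-P(I=0)=q$. In Section 3 the requirement is relaxed to $K_2(T)^2\le1+\varepsilon$, where $0\le\varepsilon\le1$. For equal weights and $N=\min(n,1/\varepsilon)$, the smallest $K_\infty$ is then $\frac12\log N+O(1)$, and the smallest $K_p$ is of order $\min(p^*,1+\log N)$. Section 4 shows that the Poisson estimator has no bound independent of $n$, even for squared error risk. An application is given in Section 6.

Several ingredients are known. The orthogonality of the starshaped constraints underlies the work of Dykstra and Robertson (1982, 1983) and Dykstra (1984). The constant (1.2) turns out to be the best constant of Choi (1992) for martingale transforms with multipliers in $[0,1]$, so the upper bound in Theorem 2.2 is a case of his inequality. The Appendix derives that case from a function of Burkholder (1988), in a form that lets us attain the constant with equal weights and one-sided constraints. Power-law examples of the kind used below go back to Burkholder (1984), and Strzelecki (2020) uses related methods for the Hardy operator minus the identity. We know of no earlier lower bounds of the form (1.1) over all starshaped estimators.

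**2. Least squares estimation.** Denote $a^+=\max(a,0)$ and $a^-=(-a)^+$. For $m=2,\dots,n$ let $d_m(g)=\bar g_m-\bar g_{m-1}$, so that
$$W_{m-1}d_m(g)=w_m(g_m-\bar g_m).$$
Let $\psi_m$ be the vector with coordinates $-1$ before place $m$, $W_{m-1}/w_m$ at place $m$, and $0$ after it. The constant vector $\mathbf 1$ and the Helmert vectors $\psi_m$ are orthogonal, and $g=\bar g_n\mathbf 1+\sum_md_m(g)\psi_m$. Since $\mathcal C$ is given by the inequalities $d_m\ge0$, the projection on it is
$$Sg=\bar g_n\mathbf 1+\sum_md_m(g)^+\psi_m,\qquad (Sg)_m=\max(g_m,\bar g_m)-\sum_{j>m}d_j(g)^-.\tag{2.1}$$
These are Shaked's formulas (3.9) and (3.10).

For $v_2,\dots,v_n\in[0,1]$ define
$$M_ve=\bar e_n\mathbf 1+\sum_mv_md_m(e)\psi_m .$$
When $v$ is the indicator of $A\subset\{2,\dots,n\}$, this is an orthogonal projection, denoted by $P_A$. Complements of $A$ are taken in $\{2,\dots,n\}$. If $\mu\in\mathcal C$ and $e=g-\mu$, then (2.1) gives
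$$Sg-\mu=M_ve\quad\text{for some }v\text{ such that }v_m=1\text{ whenever }d_m(e)\ge0.\tag{2.2}$$
Averaging the first $m$ coordinates of $e$, for $m=n,n-1,\dots,1$, produces a martingale with differences $d_m(e)\psi_m$. Thus the error of $S$ is a martingale transform of the error of the data.

To illustrate, take equal weights, $\mu=(2,2,2)$ and $g=(1,3,1)$. Then $Sg=(2/3,\,8/3,\,5/3)$. The sum of squared errors falls from 3 to $7/3$, while the largest error rises from 1 to $4/3$.

The next proposition is the source of all our lower bounds on $K(T)$. In it, $\|\cdot\|_*$ is the norm dual to $\|\cdot\|$.

PROPOSITION 2.1. *Let $K_2(T)^2\le1+\varepsilon$, where $\varepsilon\ge0$, and let $K(T)<\infty$. If $d_m(\phi)\ge0$ for all $m\notin A$, then for every $e$*
$$K(T)\,\|e\|\,\|\phi\|_*\ \ge\ \langle P_Ae,\phi\rangle-\sqrt\varepsilon\,\|e\|_2\|\phi\|_2 .\tag{2.3}$$

PROOF. Let $h=e-P_Ae$ and $\omega=c\mathbf 1+\sum_{m\in A}\psi_m$, with $c$ so large that $\omega$ has positive coordinates. Put $\nu_t=T(t\omega+h)-t\omega$. For each $f$ in the range of $P_A$, the vector $\mu=t\omega-f$ is starshaped when $t$ is large. Then (1.1), with $g=t\omega+h$, gives
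$$\|f+\nu_t\|\le K(T)\|f+h\|,\qquad \|f+\nu_t\|_2^2\le(1+\varepsilon)\bigl(\|f\|_2^2+\|h\|_2^2\bigr).\tag{2.4}$$
The case $f=0$ shows that $\nu_t$ is bounded. Let $\nu$ be a limit point as $t\to\infty$. It satisfies (2.4) for every $f$ in the range of $P_A$. Also $d_m(\nu)\ge0$ for $m\notin A$, because $T$ takes values in $\mathcal C$. By orthogonality,
$$\langle\nu-P_A\nu,\phi\rangle\ge0.\tag{2.5}$$

Substitute $f=sP_A\nu$ in the second inequality of (2.4) to obtain
$$\bigl[(1+s)^2-(1+\varepsilon)s^2\bigr]\,\|P_A\nu\|_2^2\le(1+\varepsilon)\|h\|_2^2 .$$
Take $s=1/\varepsilon$, or let $s\to\infty$ if $\varepsilon=0$. It follows that $\|P_A\nu\|_2\le\sqrt\varepsilon\|h\|_2\le\sqrt\varepsilon\|e\|_2$.

Finally, substitute $f=P_Ae$ in the first inequality of (2.4). Using (2.5),
$$K(T)\|e\|\|\phi\|_*\ge\langle P_Ae+\nu,\phi\rangle\ge\langle P_Ae,\phi\rangle-\|P_A\nu\|_2\|\phi\|_2 ,$$
and (2.3) follows. □

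THEOREM 2.1. *For all weights and every norm, each estimator with $K_2(T)=1$ satisfies $K(T)\ge K(S)$. Moreover, $K_p(S)=K_{p'}(S)$ for $1\le p\le\infty$.*

PROOF. Call $A$ admissible for $e$ if $d_m(e)\le0$ for all $m\notin A$. By (2.2), $S(\mu+e)-\mu$ is a convex combination of vectors $P_Ae$ with $A$ admissible. Each such vector occurs, as is seen by taking $\mu=\sum_{m\in A}|d_m(e)|\psi_m$. Hence $K(S)$ is the maximum of
$$\langle P_Ae,\phi\rangle=\bar e_n\bar\phi_n+\sum_{m\in A}\|\psi_m\|_2^2\,d_m(e)d_m(\phi)$$
over $\|e\|\le1$, $\|\phi\|_*\le1$ and admissible $A$. If $m\notin A$ and $d_m(\phi)<0$, then adjoining $m$ to $A$ does not decrease this expression. The maximum may therefore be restricted to triples for which
$$d_m(e)\le0\le d_m(\phi),\qquad m\notin A.\tag{2.6}$$
Proposition 2.1 with $\varepsilon=0$ now gives $K(T)\ge K(S)$. The substitution $(e,\phi)\mapsto(-\phi,-e)$ preserves both (2.6) and $\langle P_Ae,\phi\rangle$, which proves the second statement. □

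THEOREM 2.2. *Let $1<p<\infty$. For all $n$ and all weights, $K_p(S)\le c_p$. For equal weights,*
$$\lim_{n\to\infty}\ \min\{K_p(T):K_2(T)=1\}=c_p .$$

PROOF. By Theorem 2.1 the minimum is $K_p(S)$. Since $c_2=1$ and $c_p=c_{p'}$, we may assume $p>2$. With $I$ as in (1.2), define
$$\xi=1-\frac I{pq},\qquad \zeta=\frac{1-I}{p(1-q)}-1,\qquad \rho(q,\theta)^p=\frac{E|\xi|^p}{E|\xi+\theta\zeta|^p}.\tag{2.7}$$
The variable $\eta=p'q-I$ satisfies $E\zeta\eta=0$ and $E\xi\eta=1/p$. The functions of $I$ form a two-dimensional space, so duality gives
$$\min_\theta\,(E|\xi+\theta\zeta|^p)^{1/p}=p^{-1}(E|\eta|^{p'})^{-1/p'}.$$
Thus $c_p=\sup_{q,\theta}\rho(q,\theta)$. By Inequality A.1, every $P_A$ has $L^p$ norm at most $c_p$. By convexity so has every $M_v$, and (2.2) gives $K_p(S)\le c_p$.

Now let the weights be equal, and fix $q$ and $\theta$. Let $A=\{m:\lfloor qm\rfloor>\lfloor q(m-1)\rfloor\}$ and
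$$x=-\frac1{pq}\sum_{m\in A}\frac{m^{-1/p}}{m-1}\,\psi_m,\qquad z=\frac1{p(1-q)}\sum_{m\notin A}\frac{m^{-1/p}}{m-1}\,\psi_m .$$
Any $l$ consecutive indices contain $ql+O(1)$ members of $A$. Summation by parts yields
$$\sum_{m\in A,\ m>i}\frac{m^{-1/p}}{m-1}=pq\,i^{-1/p}+O(\delta_i),\qquad \delta_i=i^{-1-1/p}+n^{-1/p},$$
and similarly for the complement of $A$. Hence
$$x_i=i^{-1/p}\Bigl(1-\frac{1_A(i)}{pq}\Bigr)+O(\delta_i),\qquad z_i=i^{-1/p}\Bigl(\frac{1-1_A(i)}{p(1-q)}-1\Bigr)+O(\delta_i).$$
Here $\sum_i\delta_i^p=O(1)$, while $\sum_{i\in A}i^{-1}=q\log n+O(1)$. Therefore $\|x\|_p/\|x+\theta z\|_p\to\rho(q,\theta)$.

For one choice of sign, $A$ is admissible for $e=\pm(x+\theta z)$, and then $P_Ae=\pm x$. So $\liminf K_p(S)\ge\rho(q,\theta)$. Take the supremum over $q$ and $\theta$. □

**3. Estimators that may slightly increase the squared error.** Throughout this section $0\le\varepsilon\le1$ and
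$$N=\min(1/w_1,\,1/\varepsilon).$$
For equal weights $N=\min(n,1/\varepsilon)$.

THEOREM 3.1. *Assume that the weights are equal and $K_2(T)^2\le1+\varepsilon$. Then*
$$\min\{K_1(T),K_\infty(T)\}\ge\tfrac12\log N-2,$$
*and $K_p(T)\ge\frac1{11}\min(p^*,1+\log N)$ for $1\le p\le\infty$.*

PROOF. Let $u_m=(-1)^m$ and let $A$ consist of the even indices. Then $d_m(u)=1/(m-1)$ for even $m$ and $d_m(u)=-1/m$ for odd $m$. Let $\chi$ equal $n/k$ in the first $k$ places and 0 elsewhere. Then
$$-\langle P_Au,\chi\rangle=\sum_{k\le j\le n,\ j\text{ odd}}\frac1j\ \ge\ \frac12\log\frac{n+1}{k+1}\ \ge\ \frac12\log\frac n{2k}.$$
Apply Proposition 2.1 with $(e,\phi)=(u,-\chi)$ if $p\ge2$, and with $(e,\phi)=(\chi,-u)$ if $p\le2$. In both cases
$$(n/k)^{1/p^*}K_p(T)\ge\tfrac12\log\frac{n}{2k}-(\varepsilon n/k)^{1/2}.$$
Given $1\le B\le N$, choose $k=\lceil n/B\rceil$, so that $B/2\le n/k\le B$. This gives
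$$B^{1/p^*}K_p(T)\ge\tfrac12\log B-2 .$$
For the first statement take $B=N$. For the second take $B=\min(N,\exp p^*)$ and use $K_p(T)\ge1$. □

For the upper bounds, recall that $\|Sg-\mu\|_2^2+\|g-Sg\|_2^2\le\|g-\mu\|_2^2$ when $\mu\in\mathcal C$. By the triangle and Cauchy–Schwarz inequalities, a sufficient condition for $K_2(T)^2\le1+\varepsilon$ is therefore
$$\|Tg-Sg\|_2\le\sqrt\varepsilon\,\|g-Sg\|_2\qquad\text{for all }g.\tag{3.1}$$

The coefficient $\frac12$ for the maximum norm is attained by stopping the martingale in (2.2).

THEOREM 3.2. *For all weights there is an estimator with $K_2(T)^2\le1+\varepsilon$ and $K_\infty(T)\le\frac12\log N+10$.*

PROOF. If $g\in\mathcal C$, put $Tg=g$. Otherwise let $\mu^0$ be a point of $\mathcal C$ nearest to $g$ in the maximum norm, and let $e=g-\mu^0$. By scaling, assume $\|e\|_\infty=1$. It suffices to find $Tg\in\mathcal C$ that satisfies (3.1) and
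$$\|Tg-\mu^0\|_\infty\le\tfrac12\log N+8,\tag{3.2}$$
because every $\mu\in\mathcal C$ has $\|g-\mu\|_\infty\ge1$ and $\|\mu^0-\mu\|_\infty\le2\|g-\mu\|_\infty$.

Let $h=g-Sg$. Then $\bar h_m=\sum_{j>m}d_j(g)^-$, where $d_j(g)^-\le d_j(e)^-\le2$. Since $\mu^0_m=\max(\mu^0_m,\bar\mu^0_m)$, formula (2.1) and Inequality A.2 give
$$|(Sg)_m-\mu_m^0|\le1+\bar h_m,\qquad \bar h_i-\bar h_k\le\tfrac12\log(W_k/W_i)+\tfrac54\quad(i\le k).\tag{3.3}$$
Put $\lambda=\frac12\log N+5$. If $\bar h_1\le\lambda$, take $Tg=Sg$. By (3.3) this is always the case when $N=1/w_1$.

In the remaining case $N=1/\varepsilon$. Let $\tau$ be the last index with $\bar h_\tau>\lambda$, and $k$ the last index with $\bar h_k\ge1$. Then $\bar h_\tau\le\lambda+2$, $\bar h_k\le3$ and $\tau<k$. By (3.3),
$$W_\tau\le\varepsilon W_k\le\varepsilon W_k\bar h_k^2\le\varepsilon\|h\|_2^2 .$$
Define the starshaped vector
$$Tg=\bar g_n\mathbf 1+\sum_{m\le\tau}d_m(\mu^0)\psi_m+\sum_{m>\tau}d_m(g)^+\psi_m .$$
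By (2.2),
$$\|Tg-Sg\|_2^2\le\Bigl\|\sum_{m\le\tau}d_m(e)\psi_m\Bigr\|_2^2=\sum_{i\le\tau}w_i(e_i-\bar e_\tau)^2\le W_\tau ,$$
so (3.1) holds. For $m>\tau$ we have $(Tg)_m=(Sg)_m$. For $m\le\tau$ we have $(Tg)_m-\mu_m^0=\bar e_\tau-\bar h_\tau$. Thus $\|Tg-\mu^0\|_\infty\le\lambda+3$, which is (3.2). □

To treat all $p$ together we need a starshaped vector that is nearly closest to $g$ in every $L^p$ norm. Simultaneous approximation of this kind is a theme of interpolation theory (Kislyakov and Kruglyak (2013)). Here it is achieved by two passes through the data.

Let $(Hx)_m=\bar x_m$, with adjoint $(H^*x)_m=\sum_{j\ge m}w_jx_j/W_j$. We use Hardy's inequalities $\|Hx\|_p\le p'\|x\|_p$ and $\|H^*x\|_p\le p\|x\|_p$, which hold for all weights.

PROPOSITION 3.1. *For all weights there is an estimator $R$ such that*
$$\|Rg-g\|_p\le51\,\|g-\mu\|_p\qquad\text{for all }g,\ \mu\in\mathcal C,\ 1\le p\le\infty .$$
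*In particular, $K_p(R)\le52$ for all $p$.*

PROOF. Splitting a weight into consecutive parts, and repeating the corresponding coordinate, preserves norms and starshapedness. Merging the parts again by averaging preserves starshapedness and increases no $L^p$ norm. We may therefore assume $w_m\le W_{m-1}$ for $m\ge2$.

Put $b_1=g_1$ and $s_1=0$. For $m=2,\dots,n$ solve for $b_m$ in
$$W_{m-1}(b_m-b_{m-1})=w_m(g_m-b_m-s_m),\qquad s_m=(b_m-g_m)^+.\tag{3.4}$$
Next put $D_n=0$ and $r_1=0$. For $m=n,\dots,2$ solve for $D_{m-1}\ge0$ in
$$W_{m-1}(D_{m-1}-D_m)=w_m(2s_m-r_m),\qquad r_m=\min\{(g_m-b_m)^+,D_{m-1}\}.\tag{3.5}$$
By monotonicity each equation has exactly one solution. The numbers $a_m=b_m-D_m$ satisfy
$$W_{m-1}(a_m-a_{m-1})=w_m(g_m-b_m-D_{m-1})^+\ge0.\tag{3.6}$$
Let $Rg$ be the vector with running averages $a_m$. It is starshaped, and $(Rg)_m=g_m+s_m-D_m-r_m$. If $r_m>0$ then $s_m=0$, so that $r_m\le D_{m-1}\le D_m$. Hence $|Rg-g|\le s+2D$ coordinatewise. With $e=g-\mu$, it remains to prove
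$$\|s\|_p\le3\|e\|_p,\qquad\|D\|_p\le24\|e\|_p.\tag{3.7}$$

Denote $u=|e|$, $\beta_m=b_m-\bar\mu_m$ and $\sigma_m=\mu_m-\bar\mu_m\ge0$. Since $g_m-b_m=e_m-\beta_m+\sigma_m$, we can write $s_m=t_m(\beta_m-e_m)$ with $t_m\in[0,1]$. Then (3.4) becomes
$$\beta_1=e_1,\qquad W_{m-1}(\beta_m-\beta_{m-1})=w_m(1+t_m)(e_m-\beta_m).$$
With the $t_m$ held fixed, this recursion reads $\beta=Le$, where $L$ is a nonnegative matrix with row sums 1. Summing the recursion for an input $x\ge0$ gives
$$W_m(Lx)_m+\sum_{i\le m}w_it_i(Lx)_i=\sum_{i\le m}w_i(1+t_i)x_i\le2W_m\bar x_m .$$
Thus $|\beta_m|\le2\bar u_m$, and the linear map $x\mapsto tLx$ has $L^1$ norm at most 2. Its $L^\infty$ norm is at most 1, so by interpolation its $L^p$ norm is at most 2. Since $s\le tLu+u$, the first inequality of (3.7) follows.

By (3.5), $D_m\le2\sum_{j>m}w_js_j/W_{j-1}\le4(H^*s)_m$. This proves the second inequality of (3.7) for $p\le2$.

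Let $2\le p<\infty$. Put $y_m=\bar\mu_m-a_m$, so that $D=\beta+y$, and put $f=u+6Hu$. Since $|\beta_{m-1}|\le2\bar u_{m-1}\le4\bar u_m$, (3.6) gives
$$W_{m-1}(y_{m-1}-y_m)\le w_m(e_m-\beta_m-D_{m-1})^+\le w_m(f_m-y_{m-1})^+.$$
Write $Y_m=(y_m^+)^p$. Two uses of convexity yield
$$W_{m-1}(Y_{m-1}-Y_m)\le w_m\,p\,(y^+_{m-1})^{p-1}(f_m-y_{m-1})^+\le w_mf_m^p .$$
Summing by parts,
$$\|y^+\|_p^p=Y_n+\sum_{m\ge2}W_{m-1}(Y_{m-1}-Y_m)\le|\beta_n|^p+\|f\|_p^p .$$
Now $|\beta_n|\le2\|e\|_p$, $\|f\|_p\le13\|e\|_p$ and $\|\beta\|_p\le4\|e\|_p$. As $0\le D\le|\beta|+y^+$, we obtain $\|D\|_p\le19\|e\|_p$. The case $p=\infty$ follows by a limit. □

THEOREM 3.3. *For all weights there is an estimator $T$, not depending on $p$, such that $K_2(T)^2\le1+\varepsilon$ and*
$$K_p(T)\le C\min(p^*,1+\log N),\qquad1\le p\le\infty,$$
*where $C$ is an absolute constant.*

PROOF. Let $\nu=Rg$. By (2.2), $Sg=\nu+M_v(g-\nu)$ for some $v$ determined by $g$. Write $(M_vx)_i=\sum_jk_{ij}w_jx_j$. The kernel is symmetric, and $0\le w_ik_{ii}\le1$ because the eigenvalues of $M_v$ lie in $[0,1]$. For $i<j$,
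$$k_{ij}=1+\sum_{m>j}v_m\Bigl(\frac1{W_{m-1}}-\frac1{W_m}\Bigr)-\frac{v_j}{W_j},\qquad\text{so}\quad|k_{ij}|\le\frac1{W_j}.$$
Put $\delta=10^{-9}\varepsilon$. Obtain $M'$ from $M_v$ by deleting the entries with $\min(W_i,W_j)<\delta\max(W_i,W_j)$, and define
$$\tilde g=\nu+M'(g-\nu),\qquad Tg=R\tilde g .$$

Since $|M'x|\le|x|+H|x|+H^*|x|$, the $L^p$ norm of $M'$ is at most $1+p+p'$. Since $w_j/W_j\le\log(W_j/W_{j-1})$, its absolute row sums are at most $2+\log\min(1/w_1,1/\delta)$. By symmetry and interpolation, this number also bounds all its $L^p$ norms. By Proposition 3.1, for $\mu\in\mathcal C$,
$$\|Tg-\mu\|_p\le52\|\tilde g-\mu\|_p\le52\bigl(52+51\|M'\|_{p\to p}\bigr)\|g-\mu\|_p .$$
This is the stated bound on $K_p(T)$.

It remains to verify (3.1). If $\varepsilon=0$ then $Tg=Sg$, so let $\varepsilon>0$. Let $x^{**}(t)$ be the average over $(0,t)$ of the decreasing rearrangement of $|x|$. The deleted entries with $j<i$ contribute at most $\delta x^{**}(\delta W_i)$ to the $i$th coordinate of $(M_v-M')x$. Since $x^{**}$ is nonincreasing, Hardy's integral inequality gives
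$$\sum_iw_i\delta^2x^{**}(\delta W_i)^2\le\delta^2\int_0^1x^{**}(\delta t)^2\,dt\le4\delta\|x\|_2^2 .$$
The deleted entries with $j>i$ form the adjoint operator. Hence $\|M_v-M'\|_{2\to2}\le4\sqrt\delta$. Applying Proposition 3.1 twice with $\mu=Sg$,
$$\|Tg-Sg\|_2\le52\|\tilde g-Sg\|_2\le52\cdot4\sqrt\delta\cdot51\,\|g-Sg\|_2\le\sqrt\varepsilon\,\|g-Sg\|_2 .\qquad\square$$

**4. The Poisson extremum problem.** Let the weights be equal, and let $X_1,\dots,X_n$ be independent Poisson variables whose mean vector $\mu\ne0$ is starshaped. Shaked's maximum likelihood estimator is
$$\mu_m^*=\max(X_m,\bar X_m)\,\Pi_m,\qquad\Pi_m=\prod_{j>m}\min(1,\bar X_j/\bar X_{j-1}),$$
where a factor with $\bar X_{j-1}=0$ is read as 1. The squared error risk of $X$ is $\sum_m\mu_m$. Define
$$Q_n=\sup_\mu\ \frac{E\sum_m(\mu_m^*-\mu_m)^2}{\sum_m\mu_m}.$$
In Shaked's Table 5.1 the loss of $\mu^*$ is about a third of that of $X$. The next theorem shows how far the comparison can go the other way.

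THEOREM 4.1. *As $n\to\infty$,*
$$(1+o(1))\frac n{2\pi\mathrm e^2}\le Q_n\le\Bigl(\sqrt2+\frac{4\sqrt n}{\mathrm e}\Bigr)^2 .$$

PROOF. When $\bar X_{j-1}>0$, the $j$th factor of $\Pi_m$ equals
$$1-j^{-1}(1-X_j/\bar X_{j-1})^+.\tag{4.1}$$

For the lower bound take $\mu=(0,\dots,0,ka,a,\dots,a)$, with $ka$ in place $k$. This vector is starshaped and has sum $na$. Fix $n$ and let $a\to\infty$. By (4.1) and the central limit theorem, $a^{-1/2}(\mu_k^*-ka)$ converges in law to
$$Z-k\sum_{j>k}j^{-1}Z_j^+,$$
where $Z$ and the $Z_j$ are centered normal and $\operatorname{Var}Z_j=j/(j-1)$. The mean of this limit is
$$-\frac k{\sqrt{2\pi}}\sum_{j>k}[j(j-1)]^{-1/2}\le-\frac k{\sqrt{2\pi}}\log\frac nk .$$
By the inequalities of Fatou and Jensen, $Q_n\ge k^2\log^2(n/k)/(2\pi n)$. Take $k=\lceil n/\mathrm e\rceil$.

For the upper bound write
$$\mu_m^*-\mu_m=\Pi_m[\max(X_m,\bar X_m)-\mu_m]-\mu_m(1-\Pi_m).$$
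Since $\mu_m=\max(\mu_m,\bar\mu_m)$, the first term has second moment at most $\mu_m+\bar\mu_m/m\le2\mu_m$.

For the second term assume $\mu_m>0$. If $j>m$ then $\mu_j\ge\bar\mu_{j-1}\ge\bar\mu_m\ge\mu_m/m$. From $1-st\le(1-s)^++(1-t)^+$, valid for $s,t\ge0$, we get, when $\bar X_{j-1}>0$,
$$\Bigl(1-\frac{X_j}{\bar X_{j-1}}\Bigr)^+\le\frac{|X_j-\mu_j|}{\mu_j}+\frac{|\bar X_{j-1}-\bar\mu_{j-1}|}{\bar\mu_{j-1}} .$$
The right side has root mean square at most $2(m/\mu_m)^{1/2}$. By (4.1) and Minkowski's inequality,
$$\mu_m^2E(1-\Pi_m)^2\le4\mu_m\,m\log^2(n/m)\le16\,\mathrm e^{-2}n\mu_m .$$
Combine the two terms by Minkowski's inequality and sum over $m$. □

**5. Discussion.** Each norm taken alone causes no difficulty, since a nearest point map for that norm has magnification at most 2. The bounds of Sections 2 and 3 measure the cost of controlling the squared error at the same time.

For $1<p<\infty$, definition (1.1) is equivalent to a statement about risk. Namely, $K_p(T)^p$ is the smallest constant $B$ such that
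$$E\|Tg-\mu\|_p^p\le B\,E\|g-\mu\|_p^p$$
for every random $g$ with finitely many values and mean $\mu\in\mathcal C$. To see that this inequality implies (1.1), first take $g$ degenerate, which shows that $T$ fixes $\mathcal C$. For $\mu$ interior to $\mathcal C$, let $g$ equal $\mu+e$ with probability $\delta$ and $\mu-\delta e/(1-\delta)$ otherwise. Divide by $\delta$ and let $\delta\to0$. Boundary points $\mu$ follow by continuity, with $\mu+e$ held fixed. Thus Theorem 2.1 covers every procedure that never increases the mean squared error of an unbiased estimator. It makes no claim about procedures that are required to do so only under normal errors.

Consider next the condition $\mu_1\ge0$. The proof of Proposition 2.1 uses only vectors $g$ and $\mu$ with positive coordinates. Our lower bounds on $K(T)$ therefore remain true if (1.1) is required only for such vectors, and in particular they hold for Shaked's original cone. The estimators in Sections 2 and 3 may have negative coordinates. This is already so for Shaked's formula: with equal weights, (2.1) sends $(0,2,0)$ to $(-1/3,\,5/3,\,2/3)$.

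The constants in Proposition 3.1 and Theorem 3.3 have not been optimized. For $p=1$, and for finite $p\neq2$ with $\varepsilon>0$, we have determined only the order of the smallest magnification.

**6. A numerical example and an application.** Numerical evaluation of (1.2) gives $c_4\approx1.79$, attained near $q=0.41$. Hence, for equal weights and large $n$, an estimator that never increases the sum of squared errors must sometimes multiply the sum of their fourth powers by more than 10. For large $p$, Choi's expansion gives
$$c_p=\frac p2+\frac12\log\frac{1+\mathrm e^{-2}}2+o(1).$$

The effect is also present under ordinary normal sampling. Suppose $K_2(T)=1$. Letting $\mu$ tend to infinity in (1.1) along $\pm\mathbf 1$ and along $\psi_m$ shows that $\overline{(Tg)}_n=\bar g_n$ and $d_m(Tg)\ge d_m(g)^+$. Therefore
$$\overline{(Tg)}_m\le\bar g_m-\sum_{j>m}d_j(g)^-=\overline{(Sg)}_m.\tag{6.1}$$

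Let $T$ be measurable, the weights equal, $\mu$ constant, and the errors independent standard normal. Then $d_j(g)$ is centered normal with variance $1/[j(j-1)]$. By (6.1) with $m=1$,
$$E\|Tg-\mu\|_\infty\ge(2\pi)^{-1/2}\log n .$$
For any fixed $\varepsilon>0$, the estimator of Theorem 3.3 has expected maximum error $O(\sqrt{\log n})$, uniformly in $\mu\in\mathcal C$, as do the data themselves.

In Shaked's Section 5.2, $\bar g_m$ is the naive estimate of the average hazard rate of an IHRA (increasing hazard rate average) distribution up to the $m$th inspection. There (6.1) says that his method can only lower the naive failure probabilities, and that every other estimator with $K_2(T)=1$ lowers each of them at least as much.

## APPENDIX

Two inequalities, needed for Theorems 2.2 and 3.2, are proved here.

*Inequality A.1.* Let $p>2$. There are $q\in(0,1)$ and $\theta>0$ such that, with $\rho$ as in (2.7),
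$$\|P_Ae\|_p\le\rho(q,\theta)\|e\|_p$$
for all $n$, all weights, all $A$ and all $e$.

PROOF. Burkholder's function is, in rotated coordinates and up to a constant factor,
$$U(x,z)=-(p-2)M^p-pM^{p-2}xz,\qquad M=\max(|x|,|z|).$$
We have
$$U_x=\begin{cases}-pM^{p-2}z,&|x|<|z|,\\ -pM^{p-2}[(p-2)x+(p-1)z],&|x|>|z|.\end{cases}$$
In the second region $U_{xx}=-p(p-1)(p-2)M^{p-2}(1+z/x)\le0$. For $z\ne0$, the derivative $U_x$ is continuous at $x=-z$ and jumps strictly downward at $x=z$. By symmetry, $U$ is concave in each variable separately, and it is continuously differentiable off the line $x=z$.

Consider
$$G(x,z)=\gamma|x+\theta z|^p-|x|^p+\kappa U(x,z),\qquad\gamma,\kappa\ge0,\quad\frac{p-2}p\le\theta\le\frac p{p-2}.$$
The function $G$ is even and homogeneous, so it is nonnegative everywhere if it is nonnegative on
$$\Gamma=\{(1-a,\ r-1):0\le a,r\le2,\ ar=0\}.$$
Since $U(1,-1)=2$, this is the case when $\theta=\kappa=1$ and $\gamma$ is large. If $G\ge0$, evaluation at $(1,0)$ and at $(-\theta,1)$ gives
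$$\gamma\ge1+(p-2)\kappa,\qquad\kappa U(-\theta,1)\ge\theta^p .$$
By compactness we can therefore choose parameters with $G\ge0$ and $\gamma$ minimal. They satisfy $\kappa>0$ and $\gamma>1$. Also $\theta$ is interior to its interval, because $U(-\theta,1)$ vanishes at both endpoints.

Let $Z$ be the zero set of $G$ in $\Gamma$. It excludes $\pm(1,1)$, since a minimum cannot occur where the derivative jumps downward. Hence $G_x=G_z=0$ on $Z$.

The origin lies in the convex hull of the vectors $(\partial G/\partial\theta,\partial G/\partial\kappa)$ evaluated on $Z$. Otherwise, by separation, a small change of $(\theta,\kappa)$ would make $G$ positive on $\Gamma$, and $\gamma$ could be decreased. On $Z$ we have $\theta\,\partial G/\partial\theta=-\kappa zU_z$. Thus some probability distribution on $Z$ has $EU=E(zU_z)=0$. On $Z$,
$$U=2-p(a+r),\qquad zU_z=p[1-r-(p-1)a],$$
and so
$$Ea=Er=1/p.\tag{A.1}$$

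We show that $Z$ has just two points. On the side $a=0$ the function $G$ is strictly convex. By (A.1) it has exactly one zero there, at some $r_0>0$. In particular $G(1,-1)>0$.

On the side $r=0$, $G$ equals
$$F(x)=\gamma|x-\theta|^p-|x|^p+\kappa(px-p+2),\qquad-1\le x\le1 .$$
The zeros of $F$ are interior minima. Since $\gamma>1$, $F''$ is negative on a bounded interval $(x_-,x_+)$ containing $\theta$, and positive outside its closure. So there is at most one zero with $x\le x_-$, and none in $(x_-,x_+)$.

Suppose there were a zero $x_0\in[x_+,1)$. From $F'(x_0)=0$ and $F''(x_0)\ge0$ we get $\kappa\le\theta x_0^{p-2}<\theta<1$. From $F'(1)>0$ we get $\gamma(1-\theta)^{p-1}>1-\kappa$. Bernoulli's inequality then gives
$$\gamma(1-\theta+\theta r_0)^{p-1}>(1-\kappa)\Bigl[1+\frac{(p-1)\theta r_0}{1-\theta}\Bigr]>1-\kappa+(p-1)\kappa r_0 .$$
But $G_x(1,r_0-1)=0$ says that the first and last expressions are equal, a contradiction.

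The distribution in (A.1) is thus carried by one point on each side. It is therefore the law of $(\xi,\zeta)$ in (2.7) for some $q\in(0,1)$. Since $EG=EU=0$, we have $\gamma=\rho(q,\theta)^p$.

Finally let $x=P_Ae$ and $z=(e-x)/\theta$. For each $m\ge2$, either $d_m(x)=0$ or $d_m(z)=0$. By separate concavity,
$$W_{m-1}U(\bar x_{m-1},\bar z_{m-1})+w_mU(x_m,z_m)\le W_mU(\bar x_m,\bar z_m).$$
Summing gives $\sum_mw_mU(x_m,z_m)\le U(\bar e_n,0)\le0$. Hence
$$0\le\sum_mw_mG(x_m,z_m)\le\gamma\|e\|_p^p-\|P_Ae\|_p^p .\qquad\square$$

The last step applies equally to any martingale transform by predictable zeros and ones. Together with convexity, duality and the examples in Theorem 2.2, this identifies (1.2) with Choi's constant.

*Inequality A.2.* If $\|e\|_\infty\le1$ and $i\le k$, then
$$\sum_{i<j\le k}d_j(e)^-\le\tfrac12\log(W_k/W_i)+\tfrac54 .$$

PROOF. Suppose $\bar e_j<\bar e_{j-1}$. Since $W_j(1+\bar e_j)\ge W_{j-1}(1+\bar e_{j-1})>0$,
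$$\log\frac{W_j}{W_{j-1}}\ge\int_{\bar e_j}^{\bar e_{j-1}}\frac{dt}{1+t}\ge\int_{\bar e_j}^{\bar e_{j-1}}(1-t)\,dt=|d_j(e)|+\tfrac12(\bar e_j^{\,2}-\bar e_{j-1}^{\,2}).$$
Replacing $e$ by $-e$ gives the same final bound when $\bar e_j>\bar e_{j-1}$, and it is trivial when they are equal. Summing over $i<j\le k$ yields $\sum|d_j(e)|\le\log(W_k/W_i)+\frac12$. Since $2\sum d_j(e)^-=\sum|d_j(e)|-(\bar e_k-\bar e_i)$, the result follows. □

## REFERENCES

[1] BURKHOLDER, D. L. (1984). Boundary value problems and sharp inequalities for martingale transforms. *Ann. Probab.* **12** 647–702.

[2] BURKHOLDER, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* **157–158** 75–94.

[3] CHEN, X., CHERNOZHUKOV, V., FERNÁNDEZ-VAL, I., KOSTYSHAK, S. and LUO, Y. (2021). Shape-enforcing operators for generic point and interval estimators of functions. *J. Mach. Learn. Res.* **22**. arXiv:1809.01038.

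[4] CHOI, K. P. (1992). A sharp inequality for martingale transforms and the unconditional basis constant of a monotone basis in $L^p(0,1)$. *Trans. Amer. Math. Soc.* **330** 509–529.

[5] DYKSTRA, R. L. (1984). Dual convex cones of order restrictions with applications. In *Inequalities in Statistics and Probability*. IMS Lecture Notes Monogr. Ser. **5** 228–235.

[6] DYKSTRA, R. L. and ROBERTSON, T. (1982). Order restricted statistical tests on multinomial and Poisson parameters: the starshaped restriction. *Ann. Statist.* **10** 1246–1252.

[7] DYKSTRA, R. L. and ROBERTSON, T. (1983). On testing monotone tendencies. *J. Amer. Statist. Assoc.* **78** 342–350.

[8] KISLYAKOV, S. and KRUGLYAK, N. (2013). *Extremal Problems in Interpolation Theory, Whitney–Besicovitch Coverings, and Singular Integrals.* Birkhäuser, Basel.

[9] ROBERTSON, T., WRIGHT, F. T. and DYKSTRA, R. L. (1988). *Order Restricted Statistical Inference.* Wiley, Chichester.

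[10] SHAKED, M. (1979). Estimation of starshaped sequences of Poisson and normal means. *Ann. Statist.* **7** 729–741.

[11] STRZELECKI, M. (2020). Hardy's operator minus identity and power weights. *J. Funct. Anal.* **279**. arXiv:1909.04780.

[12] YANG, F. and BARBER, R. F. (2019). Contraction and uniform convergence of isotonic regression. *Electron. J. Statist.* **13** 646–677.
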